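# Optimizing Information Freshness in Saturated Poisson ALOHA Networks: The Optimal Local Policy and the Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter in a static Poisson bipolar network can choose its ALOHA access probability from the links it observes in a stopping set. Yang, Arafa, Quek and Poor proposed a fixed point rule for this choice, intended to minimize the peak age of information (AoI) in the dominant (saturated) system. We revisit their problem under Rayleigh fading and any path loss exponent $\alpha>2$. With a common arrival rate, the objective is infinite under every policy. We therefore consider regular age functions that are convex in the log-throughput and grow like the reciprocal throughput, such as the peak AoI under admission control with arrival rate at most $1/2$. For these functions we prove that: *i)* every stopping set has a unique optimal policy, which obeys an age-weighted fixed point equation if the set contains a neighborhood of the transmitter; *ii)* an explicit policy with observation radius $R$ comes within $O(R^{2-2\alpha})$ of the best full-information ALOHA policy; and *iii)* the earlier rule stays a positive distance from that optimum, whatever it observes. For age functions affine in the reciprocal throughput, we also prove that no compact stopping set of mean area $\pi R^2$ improves on the order $R^{2-2\alpha}$.

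## I. Introduction

The age of information measures how old a receiver's latest update is. When many links share a channel, the age at each of them depends on how often the others transmit and on where they are. A transmitter usually knows only part of this geometry. A designer must therefore decide how that knowledge should be used and how much of it is worth collecting.

Baccelli, Błaszczyszyn and Singh [2] described local knowledge by stopping sets. They found the proportionally fair ALOHA policy for every stopping set and proved convergence to the full-information policy as the observation disk grows. Their logarithmic utility makes the problem separate across transmitters. Yang, Arafa, Quek and Poor [1] brought this framework to the AoI. Their Theorem 1 asserts that a closely related fixed point rule minimizes the peak AoI of first-come-first-served (FCFS) queues in the dominant system. The approach was later applied to packet replacement [3] and to adaptive update rates [4].

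An age objective does not separate, because the harm done by interfering with a link depends on how stale that link already is. For finite, fully known networks, Talak, Karaman and Modiano [5] treated this coupling on conflict graphs. Jones and Modiano [6, Thm. 2] obtained an age-weighted fixed point equation for finitely many sources with a common receiver.

A separate line of work studies how perturbations decay in network optimization and bounds the loss of local decisions on graphs [7]–[9]. In the present model all pairs of links interact, the local density is unbounded, and the interaction is singular at short range. To our knowledge, neither the age-optimal stopping set policy nor its distance from the full-information optimum has been determined. We go beyond the works above in two respects:

1. *Design:* We solve the nonseparable problem in the infinite network under partial information. The solution extends the equation of [6] to stopping sets and corrects the rule of [1].
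2. *Analysis:* We bound the loss caused by partial information and, for the standard age functions that are affine in the reciprocal throughput, determine its exact order. No assumption of low density or weak interference is needed.

### A. Approach and Summary of Results

Like Theorem 1 of [1], all our results concern the dominant system and access probabilities that are fixed in time. We first note that some links are always unstable under a common arrival rate, so the objective has to be repaired. We do this with a class of *admissible* age functions (Definition 1). It includes functions that coincide with the objective of [1] above any throughput level exceeding the arrival rate.

The analysis rests on a deterministic fact: at the optimum of any finite network, every link's success probability is bounded below by a constant. From this we deduce that inserting a link at distance $d$ changes an optimal access probability by $O(d^{-\alpha})$, up to local density factors. For admissible age functions, the results are as follows.

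- Each stopping set has a unique optimal policy. If the set contains a neighborhood of the transmitter, the policy satisfies a fixed point equation in which each neighbor is weighted by its marginal age (Theorem 1).
- Observation radius $R$ suffices for an excess age of $O(R^{2-2\alpha})$. If the age is affine in the reciprocal throughput, every compact stopping set $S$ incurs an excess of at least $c(1+\mathbb E^0|S|)^{1-\alpha}$ (Theorem 2). In that case the loss is $\Theta(R^{2-2\alpha})$ for disks and $\Theta(p^{1-\alpha})$ for the $p$ nearest transmitters.
- The excess age of the rule in [1] is bounded below by a positive constant, uniformly over all stopping sets (Theorem 3).

Section II sets up the model and Section III derives the optimal policy. Section IV compares local and full information, and Section V concludes. Longer proofs are in the Appendix.

**Table I: Notation Summary**

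| Notation | Definition |
|---|---|
| $\Phi$; $\lambda$ | Process of links; its density |
| $d_{ij}$; $k_{ij}$ | Distance between transmitters $i$ and $j$; $(1+d_{ij})^{-\alpha}$ |
| $\gamma_i$; $s_i$; $w_i$ | Access probability; throughput; marginal age of link $i$ |
| $S$; $\mathcal F_S$ | Stopping set; the information it carries |
| $J(\eta)$ | Network AoI under policy $\eta$ |
| $J_S$; $J_*$ | Minimum of $J$ given $\mathcal F_S$; given full information |

## II. System Model

### A. Network Structure

Transmitters $X_i$ form a Poisson process of density $\lambda$ in $\mathbb R^2$. The receiver $y_i$ lies at distance $r$ from $X_i$ in an independent uniform direction. We write $\Phi$ for the collection of links, and say that a link lies in a set when its transmitter does. Positions do not change over time.

Channels have path loss exponent $\alpha>2$ and independent Rayleigh fading. The decoding threshold is $T$, and $\rho$ is the ratio of transmit power to noise power. In the dominant system, link $i$ transmits in each slot with probability $\gamma_i$, sending a dummy packet if it has no data. By [1, Lemma 3], link $j$ has throughput
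$$
s_j=\gamma_j e^{-Tr^\alpha/\rho}\prod_{i\ne j}(1-\gamma_i b_{ij}),\qquad b_{ij}=\frac1{1+\mathcal D_{ij}},\qquad \mathcal D_{ij}=\frac{\|X_i-y_j\|^\alpha}{Tr^\alpha}.\tag{1}
$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the model parameters and the age function. We write $x\asymp y$ for $cy\le x\le Cy$. With $d_{ij}=\|X_i-X_j\|$ and $k_{ij}=(1+d_{ij})^{-\alpha}$, we have $b_{ij}\asymp k_{ij}$.

### B. Age of Information

An FCFS link with Bernoulli arrivals of rate $\xi\in(0,1)$ and throughput $s$ has peak AoI [1, Lemma 2]
$$
A_\xi(s)=\frac1\xi+\frac{1-\xi}{s-\xi}\quad\text{if }s>\xi,\qquad A_\xi(s)=\infty\quad\text{otherwise}.\tag{2}
$$
Other ways of managing the buffer lead to other functions $A(s)$. The network AoI is $\mathbb E^0[A(s_0)]$, where the Palm distribution $\mathbb P^0$ adds a typical link with $X_0=0$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P^0)$.

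### C. Stopping Sets and Scheduling Policy

A stopping set is a closed random set $S=S(\Phi)$ such that, for each closed $K$, the links in $K$ determine whether $S\subset K$. Let $\mathcal F_S$ be generated by $S$, the links in $S$, and link $0$.

A *policy* is a measurable function $\eta(\Phi)\in[0,1]$. Each link $i$ obtains $\gamma_i$ by applying $\eta$ to the network translated by $-X_i$. An *$S$-policy* is an $\mathcal F_S$-measurable policy. We set $J(\eta)=\mathbb E^0[A(s_0)]$.

We use the mass transport principle [10], [11]. If $F(i,j)$ is a translation-invariant function of two links and the network, nonnegative or absolutely integrable, then
$$
\mathbb E^0\sum_jF(0,j)=\mathbb E^0\sum_iF(i,0).\tag{3}
$$

**Remark 1.** In [1], [2], a node sees the transmitters and the receivers in $S$ separately. Theorem 1 and its proof apply unchanged under that convention. For a disk of radius $R$, that information lies between ours for radii $R-r$ and $R+r$, since pairs are almost surely identified by their distance $r$. Our rates for disks thus hold under either convention.

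## III. Scheduling Policy Design

### A. Preliminaries

Static Poisson networks with a constant access probability are known to contain unstable queues [12]. Adapting the access probabilities does not remove them.

**Lemma 1.** *For every $\xi\in(0,1)$ and every policy, $\mathbb E^0[A_\xi(s_0)]=\infty$.*

*Proof.* There is $c_0\in(0,1]$ such that $b_{ij}\ge c_0$ for any two links in a unit square. If their access probabilities sum to $\Gamma$, then (1) bounds their total throughput by $\Gamma e^{-c_0(\Gamma-1)}\le1/c_0$. With positive probability the square holds more than $1/(c_0\xi)$ links, and then one of them has throughput below $\xi$. Hence $\mathbb P^0(s_0<\xi)>0$. ∎

The objective (2) therefore cannot distinguish between policies. We replace it by the following class.

**Definition 1.** A function $A:(0,1]\to(0,\infty)$ is *admissible* if $g(u)=A(e^{-u})$ is $C^1$, piecewise $C^2$, and satisfies
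$$
g'(u)\asymp e^u,\qquad 0\le g''(u)\le Ce^u\qquad(u\ge0).\tag{4}
$$
It is *reciprocal* if $A(s)=a_0+a_1/s$ with $a_1>0$.

Reciprocal functions are admissible, and admissible functions satisfy $g(u)\asymp e^u$. From now on $A$ is admissible. Define $U_j=-\log s_j$, the *marginal age* $w_j=g'(U_j)\ge c$, and
$$
q_{ij}=\frac{\partial U_j}{\partial\gamma_i}=\begin{cases}\dfrac{b_{ij}}{1-\gamma_ib_{ij}}=\dfrac1{1+\mathcal D_{ij}-\gamma_i},&i\ne j,\\[2mm]-1/\gamma_i,&i=j,\end{cases}\qquad G_i=\sum_jq_{ij}w_j.\tag{5}
$$
Thus $G_i$ is the derivative of the total age with respect to $\gamma_i$.

### B. Locally Adaptive Scheduling Policy

*1) Design:* The problem is to find
$$
J_S=\min\{J(\eta):\eta\text{ is an }S\text{-policy}\}.\tag{6}
$$
The full-information value is $J_*=J_{\mathbb R^2}$.

**Theorem 1.** *Let $A$ be admissible and let $S$ be a stopping set. Problem (6) has a finite value and an almost surely unique solution $\eta_S$.*

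*Let $w_j$ be the marginal ages under $\eta_S$. If $S$ almost surely contains a neighborhood of the origin, then almost surely $\eta_S$ is the unique root $x\in(0,1)$ of*
$$
\frac{\mathbb E^0[w_0\mid\mathcal F_S]}{x}-\mathbb E^0\Big[\sum_{j\ne0}\frac{w_j}{1+\mathcal D_{0j}-x}\,\Big|\,\mathcal F_S\Big]=0\tag{7}
$$
*when*
$$
\mathbb E^0\Big[\sum_{j\ne0}\frac{w_j}{\mathcal D_{0j}}\,\Big|\,\mathcal F_S\Big]>\mathbb E^0[w_0\mid\mathcal F_S],\tag{8}
$$
*and $\eta_S=1$ otherwise.*

*Conversely, for any $S$, an $S$-policy $\eta$ that obeys this rule with its own marginal ages and has $\mathbb E^0[w_0/\eta]<\infty$ equals $\eta_S$.*

*Proof.* See Appendix A. ∎

Equation (7) is a conditional stationarity condition of the kind used in team decision theory [13]. For comparison, the rule of [1] takes the root of
$$
\frac1x-\sum_{j\ne0,\;y_j\in S}\frac1{1+\mathcal D_{0j}-x}-\int_{\mathbb R^2\setminus S}\frac{\lambda\,dz}{1+\|z\|^\alpha/Tr^\alpha}=0,\tag{9}
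$$
or $1$ if there is no root in $(0,1)$. Apart from a term $-x$ in the last denominator, this is the proportionally fair rule of [2], which corresponds to equal weights in (7).

The derivation in [1] replaces the interference a link receives by the interference it causes, inside a nonlinear function. Identity (3) permits this exchange for the sum $\log s_0$, but not for $A(s_0)$. Theorem 3 shows that the weights cannot be dropped.

*2) Examples:* The following age functions are admissible.

*a) FCFS with optimal admission.* Let $\xi\le1/2$. Each link thins its arrivals to the best rate $a\le\xi$ for its throughput, which it can measure from acknowledgments. Then $A(s)=\min_{0<a\le\xi}A_a(s)$, attained at $a=\min\{\xi,1-\sqrt{1-s}\}$. This equals (2) for $s\ge2\xi-\xi^2$.

Here $g'=s(1-a)/(s-a)^2$, which is continuous and decreases in $s$ on the branch $a=\xi$. On the other branch, $s=a(2-a)$ and $g'=2/a+1/(1-a)$, which decreases on $(0,1/2]$. Since $a\asymp s$, (4) follows.

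*b) Truncation of (2).* Fix any $\bar s\in(\xi,1)$. Keep (2) on $[\bar s,1]$ and continue it below $\bar s$ by its tangent in the variable $1/s$. The result is admissible because (2) is smooth, increasing and convex in $1/s$.

*c) Reciprocal functions.* An FCFS queue held at a fixed load $\varrho\le\xi$, as in the separation principle of [14], has peak AoI
$$
A_{\varrho s}(s)=\frac1{\varrho(1-\varrho)s}-\frac{\varrho}{1-\varrho}.
$$
A source that generates updates at will has peak and average AoI $1/s$ [5]. A unit buffer with replacement has average AoI $1/\xi+1/s-1$ [3, Lemma 1].

## IV. Performance Analysis

We first describe the full-information optimum and then measure how closely local policies approach it.

### A. Structure of the Full-Information Optimum

In a finite network, $\sum_jg(U_j)$ is lower semicontinuous in $\gamma$, strictly convex where finite, and finite at $\gamma\equiv1/2$. Its unique minimizer $\gamma^*$ satisfies
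$$
G_i\le0,\qquad G_i=0\ \text{ if }\gamma_i^*<1.\tag{10}
$$

Let $N(y)$ be the number of links in the disk $B(y,1)$. We measure local crowding by
$$
L(x)=\sup_{y\in\mathbb R^2}\frac{1+N(y)}{(1+\|x-y\|)^\varepsilon},\qquad L_i=L(X_i).\tag{11}
$$
Put $\theta=\min\{1,(\alpha-2)/3\}$. The letter $m$ denotes exponents of $L$, which may change from line to line. Only finitely many occur, and each is computed from $\alpha$ alone, without reference to $\varepsilon$. We fix $\varepsilon>0$ so small that $(m+1)\varepsilon\le\theta/2$ for all of them.

We have $1\le L(x)\le(1+\|x-x'\|)^\varepsilon L(x')$. Inserting a link cannot decrease $L$ and at most doubles it. Under $\mathbb P^0$, every moment of $L(x)$ is bounded uniformly in $x$. Indeed, for $p>2/\varepsilon$, the supremum defining $L(x)^p$ is bounded by a sum over unit squares with finite mean.

**Lemma 2.** *At the optimum of any finite network, for all $i\ne j$,*
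$$
\sum_l\gamma_l^*k_{lj}\le C,\qquad1-\gamma_i^*b_{ij}\ge c,\qquad s_i\ge c\gamma_i^*,\tag{12}
$$
$$
\gamma_i^*w_i\asymp1,\qquad w_i^2\asymp\sum_lk_{il}w_l,\qquad w_i\le CL_i.\tag{13}
$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Insert a link $z$ into a finite network. Use primes for the optimal quantities after insertion, and compute $L$ after insertion. Then every original link $i$ satisfies*
$$
|\gamma_i'-\gamma_i^*|+|U_i'-U_i|+|w_i'-w_i|+|G_i'-G_i|\le C(L_iL_z)^mk_{iz}.\tag{14}
$$

*Proof.* See Appendix C. ∎

**Lemma 4.** *In any network with $L(0)<\infty$, the optima of finite subnetworks increasing to the whole network converge to a limit $\gamma^*$ that does not depend on the sequence. The limit satisfies (10) and (12)–(14). Moreover, $J(\gamma_0^*)=J_*$, and every policy $\eta$ satisfies*
$$
J(\eta)-J_*\ge c\,\|\eta-\gamma_0^*\|_2^2.\tag{15}
$$

*Proof.* Insert links one at a time, and bound each step by (14) with $L$ computed in the whole network. These bounds are summable over $z$, by (21) in Appendix B. This gives convergence and independence of the sequence, so $\gamma_0^*$ is a policy.

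By Lemma 2, the terms of the series for $U_j$ and $G_i$ are bounded by $Ck_{ij}$ and $Ck_{ij}L_j$ when $i\ne j$. Dominated convergence carries (10) and (12)–(14) to the limit. Finally, $\mathbb E^0[w_0/\gamma_0^*]\le C\mathbb E^0[L_0^2]<\infty$, so the sufficiency part of Appendix A, with $S=\mathbb R^2$, gives (15). ∎

### B. Network AoI under Local Information

The optimal local policy is defined implicitly, so we also give an explicit one. Write $\mathcal F_R=\mathcal F_{B(0,R)}$, let $R'=R^{(2\alpha-2)/(\alpha-2)}$, and set
$$
\hat\eta=\begin{cases}\mathbb E^0\big[\gamma_0^*(\Phi\cap B(0,R'))\mid\mathcal F_R\big],&B(0,R)\subset S,\\1/2,&\text{otherwise}.\end{cases}\tag{16}
$$
The transmitter completes its observation with Poisson links out to radius $R'$ and solves the resulting finite convex program. It then averages its own coordinate over the completions.

**Theorem 2.** *Let $A$ be admissible. There are constants $c,C$, independent of $S$ and $R$, such that the following hold.*

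*a) For every stopping set $S$ and every $R\ge r+1$,*
$$
J_S-J_*\le J(\hat\eta)-J_*\le C\Big(R^{2-2\alpha}+\mathbb P^0\big(B(0,R)\not\subset S\big)^{1/2}\Big).\tag{17}
$$

*b) If $A$ is reciprocal, every almost surely compact stopping set $S$, with area $|S|$, satisfies*
$$
J_S-J_*\ge c\,\big(1+\mathbb E^0|S|\big)^{1-\alpha}.\tag{18}
$$

*Proof.* See Appendices D and E. ∎

**Corollary 1.** *Let $R_p$ be the distance to the $p$-th nearest other transmitter. For reciprocal $A$, as $R,p\to\infty$,*
$$
J_{B(0,R)}-J_*=\Theta(R^{2-2\alpha}),\qquad J_{B(0,R_p)}-J_*=\Theta(p^{1-\alpha}).
$$
*The upper bounds hold for every admissible $A$.*

*Proof.* The first claim is immediate. For the second, $\mathbb E^0|B(0,R_p)|=p/\lambda$. Taking $R^2=p/(2\pi\lambda)$ in (17), the Poisson tail bound gives $\mathbb P^0(R_p<R)\le e^{-cp}$. ∎

**Remark 2.** The simulations in [1] suggest that performance depends on the amount of information more than on the shape of the window. For optimal policies and reciprocal $A$, Theorem 2 proves a version of this observation. Fixed disks and nearest-neighbor disks of equal mean area have losses of the same order, and no compact stopping set of that mean area has a smaller order.

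### C. Comparison with Unweighted Rules

**Theorem 3.** *Let $A$ be admissible and let $h:[0,\infty)\to(0,1]$ be nonincreasing. There is $c_h>0$ such that every policy with $\eta\ge h(\sum_{j\ne0}b_{0j})$ has $J(\eta)\ge J_*+c_h$. In particular, the rule (9) and the proportionally fair rule of [2] exceed $J_*$ by a positive constant that does not depend on the stopping set.*

*Proof.* Let $I=\mathbb E^0\sum_{j\ne0}b_{0j}$, and let $Q$ be a unit square centered at distance $d\ge2$ from the origin. Let $E_d$ be the event that $Q$ holds exactly $n=\lfloor d^\alpha\rfloor$ links and that the links outside $Q$ contribute at most $2I$ to $\sum_{j\ne0}b_{0j}$. By independence and Markov's inequality, $\mathbb P^0(E_d)>0$. On $E_d$ the whole sum is bounded uniformly in $d$, so $\eta\ge c_1$ for some $c_1>0$ that does not depend on $d$.

Now consider the optimum on $E_d$, and let $W$ be the sum of $w_j$ over $Q$. By (13), $w_j\ge c\sqrt W$ for each link in $Q$, so $W\ge cn^2$. Applying (13) at the origin gives $w_0^2\ge cd^{-\alpha}n^2$, and hence $\gamma_0^*\le Cd^{-\alpha/2}$. Fix $d$ so large that this is at most $c_1/2$. Then (15) yields $J(\eta)-J_*\ge c\,c_1^2\,\mathbb P^0(E_d)$.

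For $x\le1/2$ we have $1/(1+\mathcal D-x)\le2/(1+\mathcal D)$. Both rules therefore satisfy the hypothesis with $h(t)=1/(2+2t+2I)$, for every $S$. ∎

A distant crowded cluster has a large total marginal age, so an optimal transmitter yields to it much more than an unweighted rule does.

## V. Conclusion

For admissible age functions in the dominant system, we have characterized the optimal local ALOHA policy and shown that observation radius $R$ costs at most $O(R^{2-2\alpha})$ in network AoI. The unweighted rule of [1] has a loss that does not vanish. For reciprocal age functions, the rate is the best possible among compact stopping sets of a given mean area.

We have not proved the lower bound for other admissible functions, and we have not estimated the constants numerically. The system in which empty queues stay silent is also left open.

## Appendix

### A. Proof of Theorem 1

The quantity $U_0$ is a sum of nonnegative convex functions of single access probabilities, and $-\log\gamma_0$ has second derivative at least $1$. Also, $g$ is convex with $g'\ge c$. Let $\eta,\eta'$ be policies of finite cost, with access probabilities $\gamma,\gamma'$, and put $\Delta_i=\gamma_i'-\gamma_i$. Then
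$$
J\big(\tfrac12(\eta+\eta')\big)\le\tfrac12\big(J(\eta)+J(\eta')\big)-c\|\Delta_0\|_2^2,\tag{19}
$$
$$
g(U_0(\gamma'))\ge g(U_0(\gamma))+w_0\sum_iq_{i0}\Delta_i+c\Delta_0^2,\tag{20}
$$
where $w$ and $q$ are evaluated at $\gamma$.

*Existence and uniqueness.* The sum $\sum_ik_{i0}$ has all exponential moments, by the Laplace functional of the Poisson process. Hence the constant policy $1/2$ has finite cost. By (19), a minimizing sequence of $S$-policies is Cauchy in $L^2$. A subsequence converges almost surely at link $0$, and therefore at every link. Fatou's lemma, applied to the series $U_0$ and then to the expectation, shows that the limit is optimal. Uniqueness follows from (19).

*Necessity.* Let $\eta=\eta_S$ and $E\in\mathcal F_S$. Put $\eta^t=\eta(1+t\mathbf 1_E)$, and write $\mathbf 1_E(i)$ for the indicator of $E$ as seen from link $i$. The age of link $0$ under $\eta^t$ is convex in $t$, with derivative at $t=0$ equal to
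$$
w_0\Big(\sum_{i\ne0}\gamma_iq_{i0}\mathbf 1_E(i)-\mathbf 1_E\Big).
$$
For $-1/2\le t\le0$, the value of $U_0$ rises by at most $\log2$, so $J(\eta^t)<\infty$. Optimality, monotone convergence of the difference quotients, and (3) give
$$
\mathbb E^0\Big[\mathbf 1_E\,\eta\sum_{j\ne0}q_{0j}w_j\Big]\le\mathbb E^0[\mathbf 1_Ew_0]<\infty.
$$

Let $E_n\in\mathcal F_S$ be the event that $\eta\le1-1/n$, that $B(0,1/n)\subset S$, and that this disk contains no other transmitter. Take $E\subset E_n$ and $0\le t\le1/(2n)$. The transmitters with $\mathbf 1_E(i)=1$ are $1/n$-separated, and their new access probabilities are at most $1-1/(2n)$. So $U_0$ rises by at most a constant depending on $n$, and again $J(\eta^t)<\infty$. The same argument now gives the reverse inequality for such $E$. By the assumption on $S$, the events $E_n$ increase to $\{\eta<1\}$.

Let $f(x)$ be the left side of (7), defined through a regular conditional distribution. We have shown that $f(\eta)\ge0$, with equality when $\eta<1$. The function $f$ is nonincreasing, and strictly decreasing where it is finite. If $f(1)<0$, which is (8), then $\eta<1$ and $\eta$ is the unique root. Otherwise $f>0$ on $(0,1)$, so $\eta=1$.

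*Sufficiency.* The rule says that $\mathbb E^0[G_0\mid\mathcal F_S]\le0$, with equality on $\{\eta<1\}$. In particular,
$$
\mathbb E^0\sum_j|q_{0j}|w_j\le2\,\mathbb E^0[w_0/\eta]<\infty.
$$
For any $S$-policy $\eta'$ of finite cost, we may therefore apply (3) to (20) and obtain
$$
J(\eta')-J(\eta)\ge\mathbb E^0[G_0\Delta_0]+c\|\Delta_0\|_2^2\ge c\|\Delta_0\|_2^2.
$$
The last step holds because $\Delta_0$ is $\mathcal F_S$-measurable and is nonpositive on $\{\eta=1\}$. ∎

### B. Proof of Lemma 2

We first record two summation estimates. For $a\ge2+\theta$ and $t\ge1$,
$$
\sum_jL_j^m(t+d_{ij})^{-a}\le CL_i^{m+1}t^{2-a+\theta/2},\tag{21}
$$
$$
\sum_jL_j^mk_{ij}k_{jl}\le C(L_iL_l)^{m+1}k_{il}.\tag{22}
$$
For (21), note that the sum of $L_j^m$ over a unit square at distance $u$ from $X_i$ is at most $CL_i^{m+1}(1+u)^{\theta/2}$, and sum over squares. Then (22) follows from $k_{ij}k_{jl}\le2^\alpha k_{il}(k_{ij}+k_{jl})$. Our choice of $\theta$ allows $a=\alpha-\theta$ and $a=\alpha-2\theta$ in (21).

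Write $\gamma=\gamma^*$ and $P_{ij}=\gamma_iq_{ij}\ge\gamma_ib_{ij}$ for $i\ne j$. Condition (10) gives
$$
\sum_{j\ne i}P_{ij}w_j\le w_i,\qquad\text{and hence}\qquad\gamma_i\sum_jk_{ij}w_j\le Cw_i.\tag{23}
$$
For $i$ in a unit square $Q$, this implies $\gamma_i\le Cw_i/\sum_{j\in Q}w_j$. So $\sum_{i\in Q}\gamma_i\le C$, and summing over squares proves the first bound in (12).

Suppose that some link has access probability above $1/2$, and let $i$ have the largest $w_i$ among such links. If $\gamma_lb_{li}>1/2$ for some $l\ne i$, then $\gamma_l>1/2$ and $P_{li}>1$. By (23) this forces $w_l>w_i$, a contradiction. Therefore
$$
U_i\le Tr^\alpha/\rho+\log2+2\sum_{l\ne i}\gamma_lb_{li}\le C.
$$
Every link $l$ with $\gamma_l>1/2$ thus has $w_l\le w_i\le C$, and so $P_{lj}\le w_l/w_j\le C$. Every other link has $P_{lj}\le1$. Since $1-\gamma_lb_{lj}=1/(1+P_{lj})$, the second bound in (12) follows. The first two bounds and (1) give the third, and then $\gamma_iw_i\asymp1$ by (4).

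Now (23) gives $\sum_jk_{ij}w_j\le Cw_i^2$. If $\gamma_i<1$, the reverse inequality follows from $G_i=0$ and $q_{ij}\le Ck_{ij}$. If $\gamma_i=1$, then $w_i\le C$ and the term $j=i$ suffices.

Finally, fix $i$ and let $j$ maximize $w_j(1+d_{ij})^{-\varepsilon}$. Then $w_l\le w_j(1+d_{jl})^\varepsilon$ for every $l$. Summing over unit squares and using $2\varepsilon<\alpha-2$,
$$
w_j^2\le Cw_j\sum_l(1+d_{jl})^{\varepsilon-\alpha}\le Cw_jL_j.
$$
Thus $w_i\le w_j(1+d_{ij})^{-\varepsilon}\le CL_j(1+d_{ij})^{-\varepsilon}\le CL_i$. ∎

### C. Proof of Lemma 3

We need a version of Jaffard's theorem on the decay of inverse matrices [15] that allows unbounded density and entries. Its first step adapts the weight method of Combes and Thomas [16].

**Lemma 5.** *Let $M$ be a symmetric matrix indexed by finitely many links. Suppose that $M\succeq cI$ and $|M_{jl}|\le C(L_jL_l)^nk_{jl}$ for $j\ne l$. Then $|(M^{-1})_{il}|\le C(L_iL_l)^mk_{il}$, where $m$ depends only on $n$ and $\alpha$, provided $\varepsilon$ is small enough in terms of $n$ and $\alpha$.*

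*Proof. Step 1: a weighted bound on each column.* Let $v=M^{-1}e_i$. For $t\ge1$, put $a_j=t+d_{ij}$ and $\phi_j=(a_j/t)^{\alpha/2}$. By symmetry,
$$
\langle\phi v,M\phi v\rangle=v_i-\tfrac12\sum_{j,l}M_{jl}(\phi_j-\phi_l)^2v_jv_l.
$$
It follows that $c\|\phi v\|^2\le1/c+\frac12\|K\|\,\|\phi v\|^2$ in Euclidean and operator norms, where
$$
K_{jl}=|M_{jl}|\frac{(\phi_j-\phi_l)^2}{\phi_j\phi_l}.
$$

Split $K$ into two symmetric parts. If $1/2\le a_j/a_l\le2$, the fraction is at most $C(d_{jl}/a_j)^\theta$. By (21), row $j$ of this part sums to at most
$$
CL_j^{2n+1}a_j^{-\theta}\le CL_i^{2n+1}t^{-\theta/2},
$$
which also bounds the norm of this part.

If $a_j>2a_l$, then $d_{jl}\ge a_j/2$, so $K_{jl}\le C(L_jL_l)^n(a_ja_l)^{-\alpha/2}$. The second part is thus dominated entrywise by a rank-one matrix of norm
$$
C\sum_jL_j^{2n}a_j^{-\alpha}\le CL_i^{2n+1}t^{-\theta/2}.
$$

Choosing $t=C'L_i^{(4n+2)/\theta}$ with $C'$ large makes $\|K\|\le c$. Hence $\sum_j(1+d_{ij})^\alpha v_j^2\le Ct^\alpha$. Cauchy–Schwarz and (21) with $a=\alpha-2\theta$ give
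$$
\sum_jL_j^{2n+1}(1+d_{ij})^\theta|v_j|\le CL_i^{m_1},\tag{24}
$$
with $m_1$ determined by $n$ and $\alpha$. The same bound holds for every principal submatrix of $M$.

*Step 2: the exponent $\alpha$.* Fix $l$, let $u=M^{-1}e_l$, and put $\bar u(x)=\max\{|u_h|:d_{hl}\ge x\}$, with $\max\emptyset=0$. Then $\bar u\le1/c$, which settles the case $d_{il}<1$.

Let $d=d_{il}\ge1$, $B=\{j:d_{ij}\le d/2\}$, and $v=(M_{BB})^{-1}e_i$. Since $Mu$ vanishes on $B$,
$$
u_i=-\sum_{j\in B,\;h\notin B}v_jM_{jh}u_h.
$$
By (24) for $v$ and for $u$, the terms with $d_{jh}\ge d/4$ contribute at most $C(L_iL_l)^{m_1}d^{-\alpha}$. The other terms have $d_{ij}>d/4$ and $d_{hl}\ge d/4$. Summing those over $h$ by (21) and over $j$ by (24), we obtain
$$
|u_i|\le CL_i^{m_1}\big(L_l^{m_1}d^{-\alpha}+d^{-\theta}\bar u(d/4)\big).\tag{25}
$$
Because $L_i^{m_1}\le CL_l^{m_1}d^{\theta/2}$, this implies
$$
\bar u(x)\le CL_l^{2m_1}\big(x^{-\alpha+\theta/2}+x^{-\theta/2}\bar u(x/4)\big)\qquad(x\ge1).
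$$
Start from $\bar u\le1/c$ and apply this inequality $\lceil2\alpha/\theta\rceil$ times. The result is $\bar u(x)\le CL_l^m(1+x)^{-\alpha+\theta/2}$. Substituting it into (25) proves the lemma. ∎

We now prove Lemma 3. Let $F$ be the total age of the original network, as a function of its access probabilities. Let $\tilde\gamma$ be the restriction of $\gamma'$ to that network, and put $\delta=\tilde\gamma-\gamma^*$. By Lemma 2, all along the segment from $\gamma^*$ to $\tilde\gamma$,
$$
e^{U_j}\le CL_j,\qquad|q_{ij}|\le CL_jk_{ij}.
$$
The Hessian of $F$ has entries
$$
\sum_jg''(U_j)q_{ij}q_{lj}+\mathbf 1_{\{i=l\}}\sum_jg'(U_j)q_{ij}^2.\tag{26}
$$
Let $\bar H$ be its average over the segment. Since $g''\ge0$ and $q_{ii}^2\ge1$, we have $\bar H\succeq cI$. By (22), $|\bar H_{il}|\le C(L_iL_l)^4k_{il}$.

We can write $G'-G=\bar H\delta+f$, where
$$
f_i=q_{iz}'w_z'+\sum_{j\ne z}q_{ij}'\big(g'(U_j')-g'(U_j(\tilde\gamma))\big).
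$$
As $0\le U_j'-U_j(\tilde\gamma)\le Ck_{zj}$, estimates (4) and (22) give $|f_i|\le C(L_iL_z)^mk_{iz}$.

Condition (10) implies $(G_i'-G_i)\delta_i\le0$. Indeed, if $\delta_i>0$ then $G_i=0\ge G_i'$, and if $\delta_i<0$ then $G_i'=0\ge G_i$. On the index set $\{i:\delta_i\ne0\}$ we therefore have $M\delta=-f$, where $M$ is the principal submatrix of $\bar H$ plus the nonnegative diagonal with entries $-(G_i'-G_i)/\delta_i$.

Lemma 5 and (22) now give $|\delta_i|\le C(L_iL_z)^mk_{iz}$. The other bounds in (14) follow from (22), from $G'-G=\bar H\delta+f$, and from
$$
|U_j'-U_j|\le CL_j\sum_{i\ne z}k_{ij}|\delta_i|+Ck_{zj},\qquad|w_j'-w_j|\le CL_j|U_j'-U_j|.\qquad∎
$$

### D. Proof of Theorem 2a)

*Step 1: approximation in $L^4$.* Let $Y$ be either $\gamma_0^*$ or the value of $G_0$ at $\gamma^*$. Partition the complement of $B(0,R)$ into its intersections $Q_v$ with the unit squares centered at $v\in\mathbb Z^2$. Let $Y^{(v)}$ be the value of $Y$ after deleting the links in $Q_v$. Applying (14) at most $L(v)$ times gives
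$$
\|Y-Y^{(v)}\|_4\le C(1+\|v\|)^{-\alpha}.
$$

Starting from $\mathcal F_R$, reveal the sets $Q_v$ one by one. Since $Y^{(v)}$ does not depend on the links in $Q_v$, the corresponding martingale difference $D_v$ of $Y$ satisfies $\|D_v\|_4\le2\|Y-Y^{(v)}\|_4$. Burkholder's inequality [17], in the form $\|\sum_vD_v\|_4^2\le C\sum_v\|D_v\|_4^2$, yields
$$
\|Y-\mathbb E^0[Y\mid\mathcal F_R]\|_4\le CR^{1-\alpha}.\tag{27}
$$
Similarly, inserting the squares outside $B(0,R')$ one by one and using the triangle inequality gives
$$
\|\gamma_0^*(\Phi\cap B(0,R'))-\gamma_0^*\|_4\le C(R')^{2-\alpha}=CR^{2-2\alpha}.
$$

Let $\epsilon_R$ be the expression in parentheses in (17). Let $\hat\gamma_i$ be the access probabilities under $\hat\eta$, and put $\Delta_i=\hat\gamma_i-\gamma_i^*$. Split $\Delta_0=\Delta'+\Delta''$, where $\Delta'=\mathbb E^0[\gamma_0^*\mid\mathcal F_R]-\gamma_0^*$. The bounds above give $\|\Delta''\|_2\le C\epsilon_R$ and $\|\Delta_0\|_4^2\le C\epsilon_R$. Since $\mathbb E^0[\Delta'\mid\mathcal F_R]=0$ and $|G_0|\le CL_0^2$,
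$$
\mathbb E^0[G_0\Delta_0]=\mathbb E^0\big[(G_0-\mathbb E^0[G_0\mid\mathcal F_R])\Delta'\big]+\mathbb E^0[G_0\Delta'']\le C\epsilon_R.\tag{28}
$$

*Step 2: the policy avoids the singularities of (1).* We claim that $1-\hat\gamma_ib_{ij}\ge c$ for all $i\ne j$. This is clear in the second case of (16). In the first case, if $d_{ij}\le R$, then link $i$ observes $b_{ij}$, and the claim follows by averaging (12). If $d_{ij}>R$, then $\|X_i-y_j\|\ge1$, so $b_{ij}\le1-c$.

Jensen's inequality and (13) also give $1/\hat\gamma_0\le2+C\mathbb E^0[L_0\mid\mathcal F_R]$. So every moment of $Z=1/\min\{\hat\gamma_0,\gamma_0^*\}$ is bounded uniformly in $R$ and $S$.

*Step 3: expansion of the age.* Put $N_0=\sum_ik_{i0}$. On the segment from $\gamma^*$ to $\hat\gamma$, Step 2 gives $e^{U_0}\le CZe^{CN_0}$ and $|q_{i0}|\le CZk_{i0}$. Taylor's formula and Cauchy–Schwarz yield
$$
g(U_0(\hat\gamma))-g(U_0(\gamma^*))\le w_0\sum_iq_{i0}\Delta_i+W_0\sum_ik_{i0}\Delta_i^2,
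$$
where $W_0=CZ^3e^{CN_0}$ has uniformly bounded moments. Let $W_j$ be the same quantity seen from link $j$. By (3),
$$
J(\hat\eta)-J_*\le\mathbb E^0[G_0\Delta_0]+\|\Delta_0\|_4^2\,\Big\|\sum_jk_{0j}W_j\Big\|_2.
$$
The last norm is bounded, because Cauchy–Schwarz and (3) give
$$
\mathbb E^0\Big(\sum_jk_{0j}W_j\Big)^2\le\mathbb E^0\Big[N_0\sum_jk_{0j}W_j^2\Big]\le\mathbb E^0[N_0^3]^{1/2}\,\mathbb E^0[N_0W_0^4]^{1/2}\le C.
$$
Together with (28), this proves (17). ∎

### E. Proof of Theorem 2b)

An increasing affine change of $A$ only rescales the gap. So we take $A(s)=1/s$, for which $w_j=e^{U_j}$. We show that distant links have an effect of order $d^{-\alpha}$ on the optimum that does not cancel, and then apply (15).

Let $\chi_i$ indicate that $B(X_i,1)$ holds at least $n_0$ links. By (13), we can fix $n_0$ so large that $\chi_i=1$ forces $\gamma_i^*<1$. This remains true after a link is inserted.

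*Step 1: the response to one distant link.* Insert a link $z$ at a large distance $d$ from the origin, and use primes as in Lemma 3. Set $\gamma_z^*=w_z=0$ and $\delta_l=\gamma_l'-\gamma_l^*$. Call link $j$ *near* if $\|X_j\|\le d/2$, and *far* otherwise. Write $O_*(x)$ for a quantity bounded by $C(L_0L_z)^mx$, and put
$$
\beta=Tr^\alpha d^{-\alpha},\qquad\Gamma=\sum_{l\text{ far}}\delta_l,\qquad V=\sum_j(w_j'-w_j).
$$
By (14) and (21), both sums converge absolutely and are $O_*(1)$.

We have $V\ge1$. In a finite network, the original links cannot attain a total age below their previous optimum, and $w_z'\ge1$. The inequality passes to the limit by (14) and dominated convergence.

Let $j$ be near and $l$ far. Let $\bar q=b/(1-xb)$, where $b\in\{b_{jl},b_{lj}\}$, $x\in[0,1]$ and $1-xb\ge c$. Then
$$
|\bar q-\beta|\,k_{lz}\le Cd^{-\alpha-\theta}(1+\|X_j\|)^\theta\big[(1+d_{lz})^{\theta-\alpha}+(1+d_{lj})^{\theta-\alpha}\big].\tag{29}
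$$
To check this, suppose first that $d_{lz}\le d/4$. The distance defining $b$ differs from $d$ by at most $\|X_j\|+d_{lz}+r\le7d/8$. So $|\bar q-\beta|\le Cd^{-\alpha}(1+\|X_j\|+d_{lz})/d$, and the last ratio is at most its $\theta$-th power. If instead $d_{lz}>d/4$, use $\bar q\le Ck_{lj}$, $k_{lz}\le Cd^{-\alpha}$, and $d/2\le(1+\|X_j\|)(1+d_{lj})$ for the term $\bar qk_{lz}$. The term $\beta k_{lz}$ is at most $Cd^{-\alpha-\theta}(1+d_{lz})^{\theta-\alpha}$.

For near $j$, expand $U_j'-U_j$ term by term. For near $l$, use Taylor's formula and $\delta_l=O_*(L_l^md^{-\alpha})$. For far $l$, use the mean value theorem, (14) and (29). Sum the errors by (21) and exponentiate, noting that $U_j'-U_j=O_*(L_j^md^{-\alpha})$ and $w_j,w_j'\le CL_j$. This gives
$$
w_j'-w_j=w_j\Big(\sum_{l\text{ near}}q_{lj}\delta_l+\beta\Gamma\Big)+O_*\big(L_j^m(1+\|X_j\|)^\theta d^{-\alpha-\theta}\big).\tag{30}
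$$
Next, apply (29) with link $0$ as the near link. Since $\sum_{j\text{ near}}|w_j'-w_j|=O_*(d^{-\theta})$, we get
$$
\sum_{j\text{ far}}q_{0j}'(w_j'-w_j)=\beta V+O_*(d^{-\alpha-\theta}).\tag{31}
$$

Suppose that $\chi_0=1$, so that $G_0=G_0'=0$. For every $j\ne z$, including $j=0$, we have $q_{0j}'-q_{0j}=q_{0j}q_{0j}'\delta_0$. Therefore
$$
0=\delta_0\sum_{j\ne z}q_{0j}q_{0j}'w_j+\sum_{j\text{ near}}q_{0j}'(w_j'-w_j)+\sum_{j\text{ far}}q_{0j}'(w_j'-w_j).
$$
Replacing $q'$ by $q$ in the first two sums costs $O_*(d^{-2\alpha})$. Now substitute (30) and (31). The coefficient of $\beta\Gamma$ is
$$
\sum_{j\text{ near}}q_{0j}w_j=G_0+O_*(d^{-\theta})=O_*(d^{-\theta}).
$$
In the remaining double sum, extending $j$ to all original links costs $O_*(d^{-\alpha-\theta})$. Thus, when $\chi_0=1$,
$$
\sum_{l\text{ near}}H_{0l}\delta_l=-\beta V+O_*(d^{-\alpha-\theta}).\tag{32}
$$
Here $H$ is the matrix (26) at $\gamma^*$ in the original network. It does not depend on the inserted link, and $|H_{il}|\le C(L_iL_l)^4k_{il}$.

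*Step 2: moving the response to the typical link.* For $x\in\mathbb R^2$, let $\nabla_x$ denote the change caused by inserting a link with transmitter at $x$, averaged over its orientation. By (14),
$$
\|\nabla_x\gamma_0^*\|_4\le C(1+\|x\|)^{-\alpha}.\tag{33}
$$
The terms of (32) with $\|X_l\|>\ell$ contribute $O_*(\ell^{-\theta}d^{-\alpha})$. Since $V\ge1$ and $\mathbb E^0\chi_0>0$, we can fix $\ell$ so large that, for all sufficiently large $\|x\|$,
$$
\mathbb E^0\Big[\chi_0\sum_{\|X_l\|\le\ell}H_{0l}\nabla_x\gamma_l^*\Big]\le-c\|x\|^{-\alpha}.
$$
By (3), the left side equals $\mathbb E^0\sum_{\|X_i\|\le\ell}\chi_iH_{i0}\nabla_{X_i+x}\gamma_0^*$.

Integrate over the annulus $\Lambda_t=\{t<\|x\|<2t\}$. Shifting it by $X_i$ changes only points within distance $\ell$ of its boundary. That region has area $O(t)$, so by (33) it contributes $O(t^{1-\alpha})$. The variable $Y=\sum_{\|X_i\|\le\ell}\chi_iH_{i0}$ lies in $L^2$, and for some $c_2>0$ and all large $t$ we obtain
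$$
\int_{\Lambda_t}\mathbb E^0[Y\nabla_x\gamma_0^*]\,dx\le-3c_2t^{2-\alpha}.
$$
As $K\to\infty$, $Y_K=\mathbb E^0[Y\mid\mathcal F_K]$ tends to $Y$ in $L^2$. By (33), we can fix $K$ such that the same inequality holds with $Y_K$ in place of $Y$ and $2c_2$ in place of $3c_2$. None of these choices depends on $S$.

*Step 3: a stopping set misses most of the response.* We may assume $\mathbb E^0|S|<\infty$. By Hölder's inequality and (33),
$$
\int_{\Lambda_t}\mathbb E^0\big[\mathbf 1_{\{x\in S\}}|Y_K\nabla_x\gamma_0^*|\big]dx\le Ct^{-\alpha}\int_{\Lambda_t}\mathbb P^0(x\in S)^{1/4}dx\le Ct^{2-\alpha}\Big(\frac{\mathbb E^0|S|}{t^2}\Big)^{1/4}.
$$
Take $t^2=C_1(1+\mathbb E^0|S|)$ with a sufficiently large constant $C_1$. Then $t>K$ and
$$
\mathbb E^0\Big[Y_K\int_{\Lambda_t\setminus S}\nabla_x\gamma_0^*\,dx\Big]\le-c_2t^{2-\alpha}.\tag{34}
$$

The set $S'=S\cup B(0,K)$ is a compact stopping set. The strong Markov property [10] states that, given $\mathcal F_{S'}$, the links outside $S'$ form a Poisson process with the original intensity. Let $\zeta$ be the number of links in $\Lambda_t\setminus S$ minus $\lambda|\Lambda_t\setminus S|$. Given $\mathcal F_{S'}$, it has mean zero and variance at most $3\pi\lambda t^2$. The Mecke formula [11, Thm. 4.1] gives
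$$
\mathbb E^0[\gamma_0^*\zeta\mid\mathcal F_{S'}]=\lambda\,\mathbb E^0\Big[\int_{\Lambda_t\setminus S}\nabla_x\gamma_0^*\,dx\,\Big|\,\mathcal F_{S'}\Big].
$$

Both $Y_K$ and $\eta_S$ are $\mathcal F_{S'}$-measurable, so $\mathbb E^0[Y_K\eta_S\zeta]=0$. By (34) and Cauchy–Schwarz,
$$
\lambda c_2t^{2-\alpha}\le\big|\mathbb E^0[Y_K\zeta(\gamma_0^*-\eta_S)]\big|\le Ct\,\|\gamma_0^*-\eta_S\|_2.
$$
Inequality (15) now gives $J_S-J_*\ge ct^{2-2\alpha}$, which is (18). ∎
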